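# Annealed diffusion map particle systems: finite-particle guarantees for arbitrary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion map particle system (DMPS) moves $M$ particles downhill on a nonconvex energy built from an inverse graph Laplacian. We analyze a variant that anneals the bandwidth of the out-of-sample formula, adds an explicit barrier, leaves saddle points along directions of negative curvature, and denoises once at the end. For every weighted set of $N$ points in any dimension and every positive semidefinite kernel, this deterministic method stops after polynomially many steps. Up to logarithms, the kernel error of its soft assignment to the data is at most $\sqrt{\Gamma}/M$, where $\Gamma$ is a factorization constant of the kernel. No smoothness, connectivity or spectral gap is assumed. With a multiscale Laplacian, its Wasserstein error is within a factor $O(\log^3(NM))$ of the best that $M$ equally weighted points can guarantee on the given support, in the worst case over the weights. With the Gaussian diffusion map, and samples from a density bounded above and below on an unknown bi-Lipschitz image of the $d$-cube, $d\ge2$, its error is $M^{-1/d}+N^{-1/d}$ up to logarithms. The proof shows that the out-of-sample formula solves a parabolic equation in the bandwidth, and applies a vector balancing inequality to the Hessian of the energy.

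## 1. Introduction

Deterministic particle systems are widely used for sampling and generative modeling. Examples include Stein variational gradient descent (SVGD) (Liu and Wang, 2016), flows of the maximum mean discrepancy (MMD) (Arbel et al., 2019), and Laplacian-adjusted Wasserstein gradient descent (LAWGD) (Chewi et al., 2020). Because the particles interact, they can be spread more evenly than independent samples. However, the finite-particle energies behind such methods are nonconvex, and descent may stop at a poor configuration.

Li and Marzouk (2023) introduced the DMPS, which learns the LAWGD kernel from data using diffusion maps. It had the smallest transport error among the methods they tested on bounded domains, disconnected domains and embedded manifolds. Their analysis assumes infinitely many samples and particles, and continuous time. They leave finite samples, discrete time and more complicated geometries open.

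In this paper we settle these questions for an annealed version of the method. Theorem 6.1 bounds its error and its number of steps for every finite data set, every number of particles and every positive semidefinite kernel. The error bound involves neither the ambient dimension nor any regularity of the data. It has three consequences.

First, with a multiscale graph Laplacian, the method attains the optimal worst-case Wasserstein error on every support, up to logarithms (Theorem 8.1). For two separated planar clusters of equal mass, this is $M^{-1/2}$ in $W_2$. Every sampler with i.i.d. outputs, including a score-based model with an exact score, has root mean square error at least of order $M^{-1/4}$ there.

Second, with the Gaussian diffusion map generator, the method attains the rate $M^{-1/d}+N^{-1/d}$, up to logarithms, on an unknown bi-Lipschitz image of the $d$-cube (Theorem 8.2). This requires $d\ge2$ and a density bounded above and below.

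Third, for bounded Lipschitz feature maps of low approximate rank, the MMD is of order $1/M$, up to logarithms and the square root of that rank (Corollary 8.3).

The mechanism is as follows. The Gaussian out-of-sample formula, viewed as a function of position and inverse bandwidth, solves a backward parabolic equation. Shrinking the bandwidth therefore raises the energy only through negative curvature of the potential at the particles. At a stable configuration, that curvature must be offset by the interaction term of the Hessian. A determinant inequality shows that the total amount that can be offset is governed by the complexity of the kernel, instead of growing with each added particle.

We do not prove convergence of the original fixed-bandwidth algorithm. Our step count is polynomial but far from practical. Comparable errors can also be reached by combinatorial rounding of the data. The contribution is that local descent of an interacting particle energy reaches them, without assumptions on the target.

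## 2. Notation and preliminaries

The data are $z^1,\dots,z^N\in\mathbb R^D$, with $N\ge2$. They have diameter at most one and are translated so that $|z^k|\le1$. The target is a probability vector $w$, usually $w_k=1/N$. We identify probability vectors with measures on the data.

Particles are indexed by $a=1,\dots,M$, with $M\ge2$. For $G\succeq0$ we write $\|v\|_G^2=v^\top Gv$. The pseudo-inverse of $L$ is $L^+$, and $W_q$ is the Wasserstein distance of order $q\ge1$. Constants $C,c$ are universal unless stated otherwise.

If $X\ge0$ and $\mathbb Ee^X\le e^\ell$ with $\ell\ge\log2$, then Jensen's and Markov's inequalities give
$$
\mathbb EX\le\ell,\qquad \mathbb EX^r\le C_r\ell^r\quad(r>0). \tag{1}
$$

## 3. A review of LAWGD and DMPS

LAWGD uses the update
$$
x^a\leftarrow x^a-\frac hM\sum_b\nabla_1K(x^a,x^b), \tag{2}
$$
where $K$ is the kernel of the inverse Langevin generator of the target. This is gradient descent on $\sum_{a,b}K(x^a,x^b)$. The DMPS replaces $K$ by
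$$
\sum_{k,l}P(x,z^k)\,G_{kl}\,P(z^l,y). \tag{3}
$$
Here $P$ is a normalized Gaussian kernel, and $G$ is assembled from the eigenpairs of the diffusion map (Coifman and Lafon, 2006).

The factors in (3) have different roles. The matrix $G$ decides how errors on the data are measured. The outer factors extend this measurement to points outside the sample. We keep $G$ fixed and arbitrary, and vary only the bandwidth of the outer factors. We take these factors row-normalized and centered at the target, whereas Li and Marzouk average the row and column normalizations.

## 4. Diffusion map and kernel construction

### 4.1. Dependence on the bandwidth

For $\theta,y\in\mathbb R^D$ and $t\ge0$, set
$$
e_y(\theta,t)=e^{\theta\cdot y-t|y|^2/2},\qquad S=\sum_kw_ke_{z^k},\qquad p_k=\frac{w_ke_{z^k}}S .
$$
With $x=\theta/t$, we have $p_k\propto w_k\exp(-t|x-z^k|^2/2)$. Thus $p(\theta,t)$ is the row-normalized Gaussian kernel of bandwidth $1/t$ at the position $x$. The coordinate $\theta$ also makes sense at infinite bandwidth, where $p(0,0)=w$.

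Let $m(\theta,t)$ and $\Sigma(\theta,t)$ be the mean and covariance of the data under $p$. Then $m=\nabla\log S$ and $\nabla p_k=p_k(z^k-m)$, where derivatives are taken in $\theta$. Define
$$
\mathcal R=\partial_t+m\cdot\nabla+\tfrac12\Delta .
$$

**Lemma 4.1.** *For every $y$, $\mathcal R(e_y/S)=0$. In particular, $\mathcal Rp_k=0$.*

*Proof.* Both $e_y$ and $S$ are annihilated by $\partial_t+\frac12\Delta$. Writing $e_y=Sf$ gives $S(\partial_tf+\frac12\Delta f)+\nabla S\cdot\nabla f=0$. ∎

This is the martingale property of stochastic localization (Eldan, 2013).

### 4.2. A barrier

Matching the average of $p$ to $w$ is not enough. If the data lie on a sphere, a particle at its center has $p=w$ at every bandwidth. We rule this out with the barrier
$$
B(\theta,t)=\frac1N\sum_{k,l}\sqrt{p_kp_l}\;e^{t|z^k-z^l|^2/8}.
$$

**Lemma 4.2.** *We have $\mathcal RB=0$ and $B(0,0)\le1$. If $NB(\theta,t)\le e^\ell$ with $t>0$ and $\ell\ge1$, then*
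$$
\operatorname{tr}\Sigma\le\frac{4\ell}t,\qquad \sum_kp_k|z^k-m|^q\le C_q\Big(\frac\ell t\Big)^{q/2}\quad(q\ge1).
$$

*Proof.* By the parallelogram identity,
$$
\sqrt{p_kp_l}\,e^{t|z^k-z^l|^2/8}=\sqrt{w_kw_l}\;e_{(z^k+z^l)/2}/S , \tag{4}
$$
so $\mathcal RB=0$ by Lemma 4.1. Also $B(0,0)=(\sum_k\sqrt{w_k})^2/N\le1$.

Let $Z,Z'$ be independent with law $p$. Since $p_kp_l\le\sqrt{p_kp_l}$, we have $\mathbb Ee^{t|Z-Z'|^2/8}\le NB$. Now apply (1), together with $\mathbb E|Z-Z'|^2=2\operatorname{tr}\Sigma$ and $\mathbb E|Z-m|^q\le\mathbb E|Z-Z'|^q$. ∎

### 4.3. The complexity of a kernel

Write $G_{kl}=\langle\Phi_k,\Phi_l\rangle$, with the $\Phi_k$ in a Euclidean space. Define
$$
\Gamma_M(G)=\inf\Big\{\|A\|_{\rm HS}^2+M\max_k|\chi_k|^2:\ \Phi_k=A\psi_k+\chi_k,\ |\psi_k|\le1\Big\}. \tag{5}
$$
The infimum runs over all such representations, with $A$ linear.

This quantity is homogeneous of degree one in $G$. It is monotone, because $G\preceq G'$ implies that the $\Phi_k$ are images of the $\Phi'_k$ under a contraction. With $g=\max_kG_{kk}$,
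$$
g/2\le\Gamma_M(G)\le Mg. \tag{6}
$$
The lower bound follows from $|\Phi_k|\le\|A\|_{\rm HS}+|\chi_k|$. The upper bound comes from $A=0$ and corresponds to the Monte Carlo rate. The algorithm does not need to know the decomposition in (5).

## 5. The generative model

### 5.1. The energy

Fix a nonzero $G\succeq0$ and rescale it so that $g=1$. For $\boldsymbol\theta=(\theta^1,\dots,\theta^M)$, let
$$
U_t(\boldsymbol\theta)=\Big\|\sum_a\big(p(\theta^a,t)-w\big)\Big\|_G^2+\frac1M\sum_aB(\theta^a,t). \tag{7}
$$
A gradient step on the first term has the form (2), with kernel $(p(\theta,t)-w)^\top G(p(\theta',t)-w)$.

Let $\epsilon\le1/3$ be the final bandwidth, and put $T=1/\epsilon$.

**Lemma 5.1.** *There is a universal constant $C_0\ge1$ with the following property. Put $\Lambda=C_0M^2T$. Within distance one of any point $(\boldsymbol\theta,t)$ with $U_t(\boldsymbol\theta)\le6MT$, the derivatives of $U$ of orders one to three along any unit vector are at most $\Lambda$ in absolute value.*

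*Proof.* For $|y|\le1$, the exponent of $e_y$ is linear in $(\theta,t)$ with bounded gradient. Hence the first three directional derivatives of $e_y/S$ are at most $Ce_y/S$, and $e_y/S$ changes by a bounded factor over unit distance. The first term of (7) therefore has derivatives at most $CM^2$. By (4), the derivatives of the second term are at most $C$ times its value. ∎

### 5.2. Algorithm for generative modeling

Call $\boldsymbol\theta$ *$\delta$-stable* for $U_t$ if $|\nabla U_t(\boldsymbol\theta)|\le\delta$ and $\nabla^2U_t(\boldsymbol\theta)\succeq-\delta I$.

**Algorithm 1 (annealed DMPS).**

*Input:* data, weights $w$, matrix $G$, particle number $M$ and final bandwidth $\epsilon$.

1. Set $\delta=1/(3MDT)$ and $\eta=T/\lceil\Lambda T^2\rceil$. Start from $\boldsymbol\theta=0$.
2. For $t=0,\eta,2\eta,\dots,T$, repeat the following until $\boldsymbol\theta$ is $\delta$-stable for $U_t$.
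   - If $|\nabla U_t|>\delta$, replace $\boldsymbol\theta$ by $\boldsymbol\theta-\nabla U_t/\Lambda$.
   - Otherwise, take a unit eigenvector $v$ for the smallest eigenvalue of $\nabla^2U_t$, with $v\cdot\nabla U_t\le0$. Replace $\boldsymbol\theta$ by $\boldsymbol\theta+(\delta/\Lambda)v$.

*Output:* the denoised particles $y^a=m(\theta^a,T)$.

The curvature steps are needed because gradient steps never separate coincident particles. We count steps in exact arithmetic. Each step involves $U_t$, its first two derivatives and one eigenvector computation.

## 6. Convergence analysis

### 6.1. The main theorem

Denote the output measure and its soft assignment to the data by
$$
\mu=\frac1M\sum_a\delta_{y^a},\qquad \bar p=\frac1M\sum_ap(\theta^a,T),
$$
and put $\ell=\log(6NM^2/\epsilon)$.

**Theorem 6.1.** *Take any data set of diameter at most one, any weights $w$, any nonzero $G\succeq0$, and any $M\ge2$ and $0<\epsilon\le1/3$. Algorithm 1 stops after $O(M^8D^3\epsilon^{-6})$ steps, and*
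$$
\|\bar p-w\|_G^2\le20\,\ell\log(1/\epsilon)\,\frac{\Gamma_M(G)}{M^2},
\qquad
W_q(\mu,\bar p)\le C_q\sqrt{\ell\epsilon}\quad(q\ge1). \tag{8}
$$
*The bounds (8) remain true if the inner loop is replaced by any procedure that returns a $\delta$-stable point without increasing $U_t$.*

The last sentence means that it does not matter which local minimum is found at each bandwidth. We need two lemmas. The first is a block form of the determinant argument of Nikolov (2013).

**Lemma 6.2.** *Let $V=(V_1,\dots,V_M)$ be a matrix whose column blocks satisfy $\|V_a\|_{\rm op}\le1$. Let $W\succeq0$, and let $Y_1,\dots,Y_M$ be symmetric. If $\operatorname{diag}(Y_1,\dots,Y_M)\preceq V^\top WV$, then $\sum_a\operatorname{tr}Y_a\le\operatorname{tr}W$.*

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the positive eigenvalues of the block diagonal matrix. Choose orthonormal eigenvectors $u_i$, each supported in one block, so that $|Vu_i|\le1$. Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $W$.

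For $j\le n$, put $X=(Vu_1,\dots,Vu_j)$. The hypothesis gives $\operatorname{diag}(\lambda_1,\dots,\lambda_j)\preceq X^\top WX$, so $X$ has full column rank. Eigenvalue interlacing and Hadamard's inequality give
$$
\prod_{i\le j}\lambda_i\le\det(X^\top WX)\le\det(X^\top X)\prod_{i\le j}\omega_i\le\prod_{i\le j}\omega_i .
$$
For decreasing positive sequences, these inequalities for all $j\le n$ imply $\sum_{i\le n}\lambda_i\le\sum_{i\le n}\omega_i$ (Bhatia, 1997, Chapter II). Finally, $\sum_a\operatorname{tr}Y_a\le\sum_i\lambda_i$. ∎

The second lemma bounds the cost of shrinking the bandwidth at a stable configuration.

**Lemma 6.3.** *Suppose $\boldsymbol\theta$ is $\delta$-stable for $U_t$, and $\operatorname{tr}\Sigma(\theta^a,t)\le s$ for all $a$, where $s>0$. Then*
$$
\partial_tU_t(\boldsymbol\theta)\le4s\,\Gamma_M(G)+\tfrac32MD\delta .
$$

*Proof.* Fix a representation as in (5), and put $b=\max_k|\chi_k|^2$. Let $r=\sum_{a,k}(p_k(\theta^a,t)-w_k)\Phi_k$. Holding $r$ fixed, define the one-particle potential
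$$
h=2\sum_k\langle r,\Phi_k\rangle\,p_k+\frac BM .
$$
Lemmas 4.1 and 4.2 give $\mathcal Rh=0$.

Write $m_a=m(\theta^a,t)$, and set
$$
J_a=\sum_kp_k(\theta^a,t)\,\Phi_k(z^k-m_a)^\top,\qquad J=(J_1,\dots,J_M).
$$
Differentiating (7) gives
$$
\partial_tU=\sum_a\partial_th(\theta^a),\qquad \nabla_aU=\nabla h(\theta^a),\qquad
\nabla^2U=2J^\top J+\operatorname{diag}\big(\nabla^2h(\theta^a)\big)_a .
$$
Put $Y_a=-\frac12\nabla^2h(\theta^a)-\frac\delta2I$. Stability implies $\operatorname{diag}(Y_a)\preceq J^\top J$. Since $\mathcal Rh=0$ and $|m_a|\le1$,
$$
\partial_tU=-\sum_am_a\cdot\nabla_aU-\frac12\sum_a\Delta h(\theta^a)
\le\sum_a\operatorname{tr}Y_a+\tfrac32MD\delta . \tag{9}
$$

Now write $J=AJ'+J''$, where $J'$ and $J''$ are defined like $J$, with $\psi_k$ and $\chi_k$ in place of $\Phi_k$. By the Cauchy–Schwarz inequality,
$$
\|J'_a\|_{\rm op}^2\le s,\qquad \|J''_a\|_{\rm HS}^2\le bs .
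$$
Moreover, $J^\top J\preceq2J'^\top A^\top AJ'+2J''^\top J''=V^\top WV$, where
$$
V=\frac1{\sqrt2}\begin{pmatrix}J'/\sqrt s\\ I_{MD}\end{pmatrix},\qquad
W=\begin{pmatrix}4sA^\top A&0\\0&4J''^\top J''\end{pmatrix}.
$$
Each column block of $V$ has norm at most one. Lemma 6.2 yields
$$
\sum_a\operatorname{tr}Y_a\le4s\big(\|A\|_{\rm HS}^2+Mb\big).
$$
Take the infimum over representations and use (9). ∎

*Proof of Theorem 6.1.* The first inequality in (8) is homogeneous in $G$, so we may assume $g=1$. Write $\Gamma=\Gamma_M(G)$. By (6), $1/2\le\Gamma\le M$.

*Inner steps.* Suppose $U_t\le6MT$. Both kinds of step have length at most one, so Lemma 5.1 applies. A gradient step lowers $U_t$ by at least $\delta^2/(2\Lambda)$. A curvature step lowers it by at least
$$
\frac\delta2\Big(\frac\delta\Lambda\Big)^2-\frac\Lambda6\Big(\frac\delta\Lambda\Big)^3=\frac{\delta^3}{3\Lambda^2},
$$
which is the smaller of the two amounts. Since $U_t\ge0$, the inner loop terminates.

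*Bandwidth steps.* Let $\boldsymbol\theta_j$ be the configuration at the end of stage $t_j=j\eta$, and put $u_j=U_{t_j}(\boldsymbol\theta_j)$. Initially $U_0(0)\le1$.

Suppose $u_j\le6MT$. Then every particle satisfies $NB\le NMu_j\le e^\ell$. By Lemma 4.2 and the bound on the diameter,
$$
\operatorname{tr}\Sigma(\theta_j^a,t_j)\le s_j:=\min\{1,4\ell/t_j\},
$$
with $s_0=1$. Our parameters satisfy $\frac32MD\delta=1/(2T)$ and $\Lambda\eta\le1/T$. Lemmas 5.1 and 6.3 and Taylor's formula therefore give
$$
u_{j+1}\le U_{t_{j+1}}(\boldsymbol\theta_j)\le u_j+\eta\Big(4\Gamma s_j+\frac1T\Big). \tag{10}
$$
Since $s_j\le1$ and $\Gamma\le M$, induction shows that the energy never exceeds $2+4MT\le6MT$. Thus (10) holds at every stage.

*The final error.* We have
$$
\sum_{t_j<T}\eta s_j\le\eta+\int_0^T\min\{1,4\ell/t\}\,dt\le1+4\ell\log T .
$$
Summing (10), and using $\Gamma\ge1/2$ and $\ell\log T\ge2$, we obtain
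$$
M^2\|\bar p-w\|_G^2\le U_T\le2+4\Gamma(1+4\ell\log T)\le20\,\Gamma\ell\log T .
$$
For the Wasserstein bound, couple each $y^a$ with $p(\theta^a,T)$ and apply Lemma 4.2. So far, the inner loop has been used only through stability and descent.

*The number of steps.* By (10), the total decrease over all inner loops is at most $6MT$. Hence there are at most $18MT\Lambda^2/\delta^3=O(M^8D^3T^6)$ inner steps. The number of stages is $O(M^2T^3)$. ∎

### 6.2. A purely first-order flow

The same parabolic equation gives an exact comparison with score-based models, without curvature steps or a barrier. Let
$$
\widehat U_t(\boldsymbol\theta)=\mathbb E\Big\|\sum_a(\mathbf e_{k_a}-w)\Big\|_G^2 ,
$$
where the $k_a\sim p(\theta^a,t)$ are independent and $\mathbf e_k$ are the coordinate vectors. Up to one-particle terms, this is the interaction energy in (7). Let $\gamma_t$ be the joint density of $M$ independent copies of $tZ+\sqrt t\,\xi$, with $Z\sim w$ and $\xi$ standard Gaussian. Consider
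$$
\dot\theta^a=\tfrac12\big(m(\theta^a,t)+\theta^a/t\big)-\beta\nabla_a\widehat U_t,\qquad \boldsymbol\theta(t_0)\sim\gamma_{t_0},\quad t_0>0. \tag{11}
$$
For $\beta=0$, this is the probability flow of a score-based model with exact score (Song et al., 2021).

**Proposition 6.4.** *Let $\beta>0$, and let $\rho_t$ be the law of the solution of (11). For any data, any $G\succeq0$ and any $T\ge t_0$,*
$$
\mathbb E\widehat U_T+\frac1{2\beta}\mathrm{KL}(\rho_T\|\gamma_T)+\beta\int_{t_0}^T\mathbb E|\nabla\widehat U_t|^2dt
=M\sum_kw_k\|\mathbf e_k-w\|_G^2 .
$$

The right side is the expected loss of $M$ independent samples from $w$. Adding the interaction therefore never increases the expected loss.

*Proof.* The function $\widehat U$ is affine in each $p(\theta^a,t)$. Lemma 4.1 gives $\partial_t\widehat U+\mathbf m\cdot\nabla\widehat U+\frac12\Delta\widehat U=0$, where $\mathbf m=(m_a)_a$.

Each factor of $\gamma_t$ is $(2\pi t)^{-D/2}e^{-|\theta|^2/2t}S(\theta,t)$. Hence the first term in (11) equals $\mathbf m-\frac12\nabla\log\gamma_t$, and this field transports $\gamma_t$. Put $H=\Delta\widehat U+\nabla\log\gamma_t\cdot\nabla\widehat U$. Along a trajectory,
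$$
\frac d{dt}\widehat U=-\tfrac12H-\beta|\nabla\widehat U|^2,\qquad \frac d{dt}\log\frac{\rho_t}{\gamma_t}=\beta H .
$$
Eliminate $H$, integrate, and take expectations. The remaining terms are bounded. At time $t_0$, the indices $k_a$ are independent with law $w$, which gives the right side. ∎

## 7. Related work

At the population level, Chewi et al. (2020) prove rates for LAWGD with the exact generator, and Chizat et al. (2026) prove rates for Riesz kernel flows. For finitely many particles, Banerjee et al. (2025) bound the Stein discrepancy of SVGD at the Monte Carlo rate. They differentiate the joint relative entropy, as we do in Proposition 6.4. Teolis and de Hoop (2026) study SVGD with a kernel motivated by the inverse generator. Balasubramanian (2026) obtains time-averaged bounds for drifting models under density and stability assumptions.

Chen et al. (2025) study stationary points of the MMD, and Logarajah et al. (2026) study its landscape when particle weights are free. Rosenzweig et al. (2026) exhibit saddle configurations for energy kernels, and Kawata et al. (2026) analyze Hessian-guided perturbations of particle flows. We know of no earlier result in which local descent of equally weighted particles reaches near-optimal error for arbitrary data.

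Several ingredients have earlier sources. Annealing a Gaussian soft assignment is the idea of deterministic annealing (Rose, 1998). Noise-dependent kernels and interactions are used by Galashov et al. (2025) and Corso et al. (2024). The link between diffusion models and stochastic localization is explained by Montanari (2023), and (4) is the classical Hellinger affinity of two Gaussians.

Replacing a martingale by descent on its conditional expectation is the method of Raghavan (1988). Second-order versions appear in Subag (2021) and Pesenti and Vladu (2023). The quantity (5) is a relative of the factorization norms of Matoušek et al. (2020), and appending an identity block to $V$ follows Harshaw et al. (2024). Thinning algorithms obtain bounds similar to Corollary 8.3 by selecting subsets of the data (Dwivedi and Mackey, 2024; Carrell et al., 2025).

## 8. Examples

We now apply Theorem 6.1 to three choices of $G$.

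### 8.1. Arbitrary supports

Assume the data have diameter exactly one. Let $n(r)$ be the largest number of data points at mutual distances at least $r$, and put
$$
\mathsf Q_q=\sup_{r>0}\ r^q\min\Big\{1,\frac{n(r)-1}M\Big\}\in[1/M,1].
$$

Let $K=\lceil\log_2M\rceil$. For $1\le j\le K$, choose a maximal $2^{-j}$-separated subset $\mathcal N_j$ of the data. Assign each data point to a nearest point of $\mathcal N_K$, and each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$ for $j\ge2$. Grouping the data by their ancestors in $\mathcal N_j$ gives nested partitions $\mathcal Q_j$. Each has $n_j\le n(2^{-j})$ cells, of diameter at most $2^{2-j}$. Define
$$
\|v\|_G^2=\sum_{j=1}^K\frac1{n_j}\sum_{Q\in\mathcal Q_j}v(Q)^2 . \tag{12}
$$
On vectors of sum zero, this is the inverse Laplacian of the tree of cells, with conductance $n_j$ on edges of level $j$.

**Theorem 8.1.** *Run Algorithm 1 with (12) and $\epsilon=M^{-2}$.*

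*(a) For all weights $w$ and all $q\ge1$,*
$$
W_q(\mu,w)\le C_q\log^3(NM)\,\mathsf Q_q^{1/q}.
$$

*(b) Let $\nu$ range over the uniform measures on $M$ points of $\mathbb R^D$, with repetitions allowed. Then*
$$
\sup_w\inf_\nu W_q^q(\nu,w)\ge2^{-q-2}\,\mathsf Q_q .
$$

*(c) Suppose $w$ gives mass $1/2$ to each of two sets at distance $r$. If $\nu$ is the empirical measure of $M$ i.i.d. points from any law, then $\mathbb EW_q^q(\nu,w)\ge c\,(r/2)^qM^{-1/2}$.*

If $n(r)\le Cr^{-d}$ for $r\le1$, part (a) gives the rate $M^{-1/\max(d,q)}$, up to logarithms. For two separated planar clusters, as in the two-moons experiment of Li and Marzouk, (a) and (c) give the exponents $1/2$ and $1/4$ in $W_2$.

*Proof.* (a) In (5), take $\psi_k=K^{-1/2}(\mathbf 1_Q(z^k))_{j,Q}$ and $\chi_k=0$. Let $A$ be diagonal, with entries $\sqrt{K/n_j}$ at level $j$. This shows that $\Gamma_M(G)\le K^2$.

Put $v=\bar p-w$ and $H=K\sqrt{20\ell\log T}$. By (8) and the Cauchy–Schwarz inequality,
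$$
\sum_{Q\in\mathcal Q_j}|v(Q)|\le\min\Big\{2,\frac{n_jH}M\Big\}\le2H\min\Big\{1,\frac{n_j-1}M\Big\}
$$
when $n_j\ge2$. The left side is zero when $n_j=1$.

Match mass inside cells, from the finest partition to the coarsest, as in Weed and Bach (2019). The mass left unmatched after level $j$ is $\frac12\sum_{Q\in\mathcal Q_j}|v(Q)|$. Therefore
$$
W_q^q(\bar p,w)\le2^{(2-K)q}+\sum_{j=1}^K2^{(3-j)q}\sum_{Q\in\mathcal Q_j}|v(Q)|\le C_qKH\,\mathsf Q_q .
$$
Now use $KH\le C\log^3(NM)$ and $W_q(\mu,\bar p)\le C_q\sqrt\ell/M$.

(b) Fix $r$ and put $j=\min\{n(r)-1,M\}$. Choose $j+1$ data points at mutual distances at least $r$. Give $j$ of them mass $1/(2M)$, and give the last one the remaining mass.

Consider the open ball of radius $r/2$ around one of the $j$ light points. If it contains no particle, mass $1/(2M)$ must reach its center from distance at least $r/2$. If it contains a particle, at least that much mass must travel from the ball to another atom, again over distance at least $r/2$. The balls are disjoint, so each piece of transported mass is counted at most twice. Hence $W_q^q\ge(r/2)^qj/(4M)$.

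(c) Let $E$ be the open $r/2$-neighborhood of the first set. Mass at least $|\nu(E)-1/2|$ must travel distance at least $r/2$. The variable $M\nu(E)$ is binomial, and $\mathbb E|\nu(E)-1/2|\ge cM^{-1/2}$ for every value of its parameter. ∎

### 8.2. The diffusion map generator

Let $w$ be uniform, and let
$$
P_{kl}=\alpha_k\alpha_l\,e^{-|z^k-z^l|^2/2\epsilon},
$$
with $\alpha_k>0$ chosen so that the rows sum to one. This is the doubly stochastic diffusion map (Marshall and Coifman, 2019). Set
$$
L=(I-P)/\epsilon,\qquad G=N\,PL^+P. \tag{13}
$$

**Theorem 8.2.** *Run Algorithm 1 with (13).*

*(a) For every data set,*
$$
W_2^2(\mu,w)\le C\ell\Big(\epsilon+\ell\log(1/\epsilon)\frac{\Gamma_M(G)}{M^2}\Big).
$$

*(b) Let the data be i.i.d. from $\pi=F_\#\varrho$. Assume that $F:[0,1]^d\to\mathbb R^D$ is bi-Lipschitz with image of diameter at most one, and that the density $\varrho$ is bounded above and below by positive constants. There are $C_1,C_2$, depending only on $d$, the bi-Lipschitz constants and the density bounds, with the following property. If an integer $n\ge2$ satisfies $n^d\le\min\{M,N/(C_1\log N)\}$ and $\epsilon=n^{-2}$, then with probability at least $1-1/N$,*
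$$
W_2(\mu,w)\le C_2\log^{5/2}(NM)/n .
$$
*For $d\ge2$ and the largest such $n$, with probability $1-O(1/N)$,*
$$
W_2(\mu,\pi)\le C_2\log^3(NM)\big(M^{-1/d}+N^{-1/d}\big).
$$

The proof is in Appendices A and B. The algorithm is not given $F$, its tangent spaces or the boundary of its image. No $M$-point measure can improve the order $M^{-1/d}$, by a volume argument. Without smoothness of the density, the order $N^{-1/d}$ cannot be improved either (Niles-Weed and Berthet, 2022).

### 8.3. Reproducing kernels

**Corollary 8.3.** *Let $\varphi$ be a 1-Lipschitz map from $\mathbb R^D$ to the unit ball of a Hilbert space. Suppose that all $\varphi(z^k)$ lie within $M^{-1/2}$ of a subspace of dimension $n$. Run Algorithm 1 with their Gram matrix, assumed nonzero, and $\epsilon=M^{-2}$. Then*
$$
\Big\|\int\varphi\,d(\mu-w)\Big\|\le C\,\frac{\sqrt{n+1}\,\log(NM)}M .
$$

*Proof.* In (5), take $A$ to be the orthogonal projection onto the subspace and $\psi_k=\varphi(z^k)$. This gives $\Gamma_M(G)\le n+1$. The left side is at most $\|\bar p-w\|_G+W_1(\mu,\bar p)$, so (8) applies. ∎

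For the Gaussian kernel of unit bandwidth in fixed dimension, Taylor expansion gives $n=O(\log^DM)$. The MMD is then $1/M$, up to logarithms, for every choice of data and weights.

## 9. Conclusion

Annealing the out-of-sample bandwidth turns the DMPS, with a barrier and curvature steps, into a method with a guarantee for arbitrary finite data. The guarantee is independent of the local minima found along the way. For suitable Laplacians it gives Wasserstein errors that are optimal up to logarithms, in the senses of Theorems 8.1 and 8.2.

Three questions remain. The first is whether a short annealing schedule suffices. The second is whether the first-order flow (11) can reach the accuracy of Theorem 6.1. The third concerns generalization. Our dependence on $N$ is that of the empirical measure, and we do not show that the outputs stay away from the training points. Any finitely supported smoothed estimator may be used as the target, but obtaining the faster rates for smooth densities from the dynamics itself is open.

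## Appendix A. The inverse generator controls the Wasserstein distance

We prove Theorem 8.2(a) through a discrete version of an inequality of Peyre (2018).

Put $d_{kl}=|z^k-z^l|$. Since $\alpha_k^2=P_{kk}\le1$, we have $\sum_lP_{kl}e^{d_{kl}^2/2\epsilon}\le N$. By (1),
$$
\sum_lP_{kl}d_{kl}^2\le2\epsilon\log N,\qquad \sum_lP_{kl}d_{kl}^4\le C\epsilon^2\log^2N. \tag{14}
$$

For a probability vector $\nu$, let $\mathcal E=N(\nu-w)^\top L^+(\nu-w)$. We claim that
$$
W_2^2(\nu,w)\le C\log N\,(\mathcal E+\epsilon). \tag{15}
$$
Let $u=NL^+(\nu-w)$, and define the flux $I_{kl}=P_{kl}(u_k-u_l)/(N\epsilon)$. Then
$$
\sum_lI_{kl}=\nu_k-w_k,\qquad \sum_{k,l}P_{kl}(u_k-u_l)^2=2N\epsilon\,\mathcal E .
$$

Set $\nu^\tau=(1-\tau^2)\nu+\tau^2w$, so that $\nu^\tau_k\ge\tau^2/N$. Fix $\tau_0>0$, and start a Markov chain on the data from $\nu^{\tau_0}$. Let it jump from $k$ to $l$ at rate $2\tau\max(I_{kl},0)/\nu_k^\tau$. By the forward equation, its law at time $\tau\in[\tau_0,1]$ is $\nu^\tau$.

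Its displacement is the sum of an integrated drift and a martingale. By the Cauchy–Schwarz inequality and (14), the second moment of the integrated drift is at most
$$
4N\sum_k\Big(\sum_l|I_{kl}|d_{kl}\Big)^2\le16\,\mathcal E\log N .
$$
The second moment of the martingale is at most
$$
\sum_{k,l}|I_{kl}|d_{kl}^2\le C\sqrt{\epsilon\mathcal E}\,\log N .
$$
Letting $\tau_0\to0$ proves (15).

Apply (15) to $\nu=P\bar p$, for which $\mathcal E=\|\bar p-w\|_G^2$. By (14), $W_2^2(\bar p,P\bar p)\le2\epsilon\log N$. The triangle inequality and (8) complete the proof. ∎

## Appendix B. Samples from an unknown bi-Lipschitz cube

We prove Theorem 8.2(b). Constants in this appendix may depend on $d$, the bi-Lipschitz constants and the density bounds.

Divide $[0,1]^d$ into $n^d$ equal cubes, and group the data by the cube containing their preimage. Put $\kappa=N/n^d$. If $C_1$ is large enough, Chernoff's inequality shows that, with probability at least $1-1/N$, every cell contains between $c\kappa$ and $C\kappa$ points. We work on this event.

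**The normalization.** Let $\mathsf K_{kl}=e^{-d_{kl}^2/2\epsilon}$, so that $\alpha_k(\mathsf K\alpha)_k=1$. For points in equal or adjacent cells, $\mathsf K_{kl}\ge c$. Hence every cell $Q$ satisfies
$$
c\Big(\sum_{l\in Q}\alpha_l\Big)^2\le\sum_{k\in Q}\alpha_k(\mathsf K\alpha)_k\le C\kappa .
$$
Summing the Gaussian tail over cells gives $(\mathsf K\alpha)_k\le C\sqrt\kappa$, and so $\alpha_k\ge c/\sqrt\kappa$. This in turn gives $(\mathsf K\alpha)_k\ge c\sqrt\kappa$ and $\alpha_k\le C/\sqrt\kappa$. Thus $P_{kl}\le C/\kappa$ always, and $P_{kl}\ge c/\kappa$ for equal or adjacent cells.

**Comparison with a grid.** Let $\bar u_Q$ be the average of $u$ over $Q$. The lower bound on $P$ gives
$$
\frac1Nu^\top Lu\ge\frac c{N\epsilon}\sum_Q\sum_{k\in Q}(u_k-\bar u_Q)^2+c\,n^{2-d}\sum_{Q\sim Q'}(\bar u_Q-\bar u_{Q'})^2. \tag{16}
$$
The grid form $n^{2-d}\sum_{Q\sim Q'}(\bar u_Q-\bar u_{Q'})^2$ has cosine eigenvectors $f_j$, indexed by $j\in\{0,\dots,n-1\}^d$. They are orthonormal for the uniform probability on cells, they satisfy $|f_j|\le2^{d/2}$, and their eigenvalues are at least $4|j|^2$.

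For $v$ of sum zero, $Nv^\top L^+v=\sup_u(2v\cdot u-u^\top Lu/N)$. Inserting (16) gives
$$
Nv^\top L^+v\le C\epsilon N|v|^2+C\sum_{j\ne0}|j|^{-2}\Big(\sum_Qv(Q)f_j(Q)\Big)^2 .
$$
Since $L^+w=0$, it follows that $G\preceq CG'$, where $G'$ is the Gram matrix of
$$
\Phi'_k=\Big(\sqrt{\epsilon N}\,(P\mathbf e_k-w),\ \big(\zeta_{jk}/|j|\big)_{j\ne0}\Big),\qquad
\zeta_{jk}=\sum_Q(P\mathbf e_k-w)(Q)f_j(Q).
$$
Note that $|\zeta_{jk}|\le C$.

**The factorization.** Take the first component of $\Phi'_k$ as $\chi_k$. Then $|\chi_k|^2\le C\epsilon N/\kappa=C\epsilon n^d$. For the second component, take
$$
(\psi_k)_j=\frac{\zeta_{jk}|j|^{-d/2}}{\sqrt{C\log n}},\qquad A_{jj}=\sqrt{C\log n}\;|j|^{d/2-1},
$$
with $C$ large enough that $|\psi_k|\le1$. Then $\|A\|_{\rm HS}^2\le Cn^{2d-2}\log^2n$. Using $n^d\le M$ and the monotonicity of $\Gamma_M$, we obtain
$$
\Gamma_M(G)\le C\epsilon M^2\log^2n .
$$
Part (a) now gives the bound on $W_2(\mu,w)$.

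Finally, let $d\ge2$. For a density bounded above and below on the cube, García Trillos and Slepčev (2015) prove that the empirical measure is within $C(\log N)^{3/4}N^{-1/d}$ of it in $W_\infty$, with probability $1-O(1/N)$. Applying the Lipschitz map $F$ gives the same bound for $W_2(w,\pi)$. The largest admissible $n$ satisfies $1/n\le C\big(M^{-1/d}+(\log N/N)^{1/d}\big)$, and the last assertion follows. ∎
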